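\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GR}{\Gamma^{\mathcal R}}

\begin{document}

\title{\bf How many inequalities does a $G$-function pair need to recognize generalized diagonally dominant matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $G$-function pair, in the sense of Song, certifies generalized diagonal dominance by $m$ inequalities. Each compares a function of the diagonal moduli with a function of the off-diagonal moduli. We ask how large $m$ must be if one fixed pair is to recognize every $n\times n$ matrix that stays generalized diagonally dominant when its off-diagonal entries are multiplied by $K$. Equivalently, the inclusion region of the pair must approximate the minimal Ger\v{s}gorin set within the factor $K$. Let $n\ge3$. We prove that $2^n-n-1$ inequalities are necessary for every $K$, and that this number is sufficient precisely from a threshold of order $n/\log^2n$ on. For $1<K\le cn/\log^2n$, with $c$ an absolute constant, the number of additional inequalities is $(K/(K-1))^{\Theta(n)}$. For fixed $n$ and $K=1+\varepsilon\to1$ the least $m$ has order $\varepsilon^{-(n-1)/2}$, and for $K=1$ no pair exists.

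\medskip
{\it AMS classification (2010):} 15A18, 15A42, 15B48, 65F15
\end{abstract}

\tableofcontents

\section{Introduction}

Two classical results on nonsingular matrices are the starting point of this paper. Let $A=[a_{i,j}]\in\mathbb{C}^{n\times n}$, let $D(A)$ be its diagonal part, and let $r_i(A)=\sum_{j\ne i}|a_{i,j}|$. The first result \cite{Os,Bra} refines the theorem of Ger\v{s}gorin.

\medskip
{\bf Ostrowski--Brauer Theorem:}
{\it If $|a_{i,i}||a_{j,j}|>r_i(A)r_j(A)$ for all $i\ne j$, then $A$ is nonsingular.}
\medskip

Here the diagonal appears only on the left and the other entries only on the right. The right sides are therefore the same for all matrices $zI-A$, which is why the theorem gives an explicit eigenvalue inclusion region. Brualdi's circuit theorem \cite{Bru} and the criteria given by $G$-functions \cite{CV} have the same feature.

The matrices recognized in this way are generalized diagonally dominant, written $A\in GDD$. This means that $X^{-1}AX$ is strictly diagonally dominant for some positive diagonal $X$. The second result, which goes back to \cite{Os}, describes the whole class, but it mixes the two kinds of entries.

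\medskip
{\bf Spectral Radius Criterion:}
{\it $A\in GDD$ if and only if $D(A)$ is nonsingular and $\rho(|D(A)|^{-1}|A-D(A)|)<1$.}
\medskip

The corresponding region is Varga's minimal Ger\v{s}gorin set \cite{V65}. It is compared with the sets of Brauer and Brualdi in \cite{V01}, and algorithms that approximate it for a given matrix are developed in \cite{VCK,KMC}.

Song \cite{So} proposed a general form for criteria of the first kind. With $\one=[1,\ldots,1]^T$, it reads
\begin{equation}\label{crit}
F(|D(A)|\one,|D(A)|\one)>F(g(A),h(A)),
\end{equation}
where $F$ is a monotonic function with $m$ components and $(g,h)$ is a $G$-function pair. He constructed thirteen families of functions $F$ with $m=n(n-1)$ and obtained necessary and sufficient conditions for $A\in GDD$. In those conditions the pair is chosen after the matrix, diagonal included, is known.

We ask what one fixed pair can do. For $K\ge1$ put
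\[
A_K=D(A)+K(A-D(A)).
\]
Call a $G$-function pair {\it $K$-complete} if (\ref{crit}) holds whenever $A_K\in GDD$. Let $m(n,K)$ be the least $m$ for which some $F$ induces a $K$-complete pair, and put
\[
N_n=2^n-n-1 .
\]
Our main result, Theorem \ref{main}, states that for $n\ge3$, with absolute constants $c,C>0$,
\[
m(n,K)=\begin{cases}
\infty, & K=1,\\
N_n+\left(\dfrac{K}{K-1}\right)^{\Theta(n)}, & 1<K\le cn/\log^2n,\\
N_n, & K\ge Cn/\log^2n .
\end{cases}
\]
It also gives $m(n,1+\varepsilon)\asymp\varepsilon^{-(n-1)/2}$ for fixed $n$ as $\varepsilon\to0$. In particular, for $n\ge5$ no pair induced by one of the thirteen families is $K$-complete for any $K$, however its values are computed from the off-diagonal entries. We know of no earlier bounds for this quantity.

Section 2 collects notation and lemmas. Section 3 shows how to build complete pairs and proves the lower bounds. Section 4 gives criteria that match these bounds. Section 5 translates the results into eigenvalue inclusion regions, and Section 6 discusses their scope.

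\section{Some concepts and lemmas}

Let $n\ge2$ and $\mathcal N=\{1,\ldots,n\}$. Logarithms are natural, and inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ positive constants depending only on $n$. Their values may change from line to line.

\begin{definition}[{\cite[Definitions 3.1 and 3.2]{So}}]
Let $F:\R_+^n\times\R_+^n\to\R_+^m$ be monotonic, that is, nondecreasing in every variable. Let $g,h:\mathbb{C}^{n\times n}\to\R_+^n$ depend only on the moduli of the off-diagonal entries. Then $(g,h)$ is a $G$-function pair induced by $F$ if (\ref{crit}) implies that $A$ is nonsingular.
\end{definition}

Let $\mathcal S$ be the family of the $N_n$ subsets of $\mathcal N$ with at least two elements. For $S\in\mathcal S$ let $\one_S$ be its indicator vector and $U_S=\one_S/|S|$.

Let $\mathcal B$ be the set of nonnegative $n\times n$ matrices with zero diagonal. For $B\in\mathcal B$ and $x\in\R^n$ put
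\[
\Delta(x)=\mathrm{diag}[e^{x_1},\ldots,e^{x_n}],\qquad \rho_x(B)=\rho(\Delta(x)^{-1}B).
\]
If $|A|=\Delta(x)+B$, then $A_K\in GDD$ if and only if $\rho_x(B)<1/K$. Hence $m(n,K)$ is nonincreasing in $K$.

The weight of a walk in $B$ is the product of the entries along it. A circuit is a closed walk with distinct vertices, taken up to rotation. Let $w_S(B)$ be the total weight of the circuits with vertex set $S$.

Let $\mathcal P\subset\mathcal B$ consist of the matrices that have one irreducible stochastic principal submatrix and vanish outside it. Applying the Perron--Frobenius theorem to an irreducible diagonal block of largest spectral radius gives the following.

\begin{lemma}\label{block}
If $B\in\mathcal B$ and $\rho(B)\ge1$, then $P\le X^{-1}BX$ for some $P\in\mathcal P$ and some positive diagonal $X$.
\end{lemma}

For a probability vector $\nu\in\R^n_+$ define
\[
\tau_\nu(B)=\inf_{y\in\R^n}e^{\nu\cdot y}\rho_y(B).
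\]
This is a form of the Legendre transform of Donsker and Varadhan \cite{DV}. It is monotone and homogeneous in $B$, invariant under positive diagonal similarity, and at most $\rho(B)$.

\begin{lemma}\label{tau}
Let $B\in\mathcal B$.
\begin{itemize}
\item[\rm(i)] If $\rho_y(B)<1/K$, then $e^{\nu\cdot y}>K\tau_\nu(B)$.
\item[\rm(ii)] Let $w$ be the total weight of the closed walks of length $N$ at a fixed vertex $v$ that leave each vertex $i$ exactly $N\nu_i$ times. Then $\tau_\nu(B)\ge w^{1/N}$. In particular, $\tau_{U_S}(B)\ge w_S(B)^{1/|S|}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definition. For (ii), note that
$\rho_y(B)^N\ge[(\Delta(y)^{-1}B)^N]_{v,v}\ge we^{-N\nu\cdot y}$.
\end{proof}

\begin{definition}
A finite set $\mathcal V$ of probability vectors is a $K$-net if $\max_{\nu\in\mathcal V}\tau_\nu(P)\ge1/K$ for every $P\in\mathcal P$.
\end{definition}

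By Lemma \ref{block}, a $K$-net satisfies
\begin{equation}\label{net}
\rho(B)/K\le\max_{\nu\in\mathcal V}\tau_\nu(B)\le\rho(B)\qquad\hbox{for all }B\in\mathcal B .
\end{equation}

The next proof uses loop erasure \cite{La}.

\begin{lemma}\label{circ}
For every $P\in\mathcal P$ there are $v\in\mathcal N$ and $k\ge2$ such that the circuits of length $k$ through $v$ have total weight at least $4^{-k}$.
\end{lemma}

\begin{proof}
Suppose not, and put $G_N=\max_v\sum_{j=0}^N[P^j]_{v,v}$. Take a nontrivial closed walk at $v$. Cut it at its last departure from $v$, then at its last departure from the vertex entered next, and so on. This represents it injectively as a circuit through $v$ with a shorter closed walk attached at each vertex. Hence
\[
G_{N+1}\le1+\sum_{k\ge2}4^{-k}G_N^k .
\]
Since $G_0=1$, we get $G_N\le2$ for all $N$. But a finite irreducible Markov chain is recurrent, so $G_N\to\infty$.
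\end{proof}

For union bounds we need a finite version. A {\it triple} is $(Q,v,k)$, where $Q\in\mathcal B$ has entries in $\{0\}\cup\{2^{-j}:j=0,\ldots,3n^2\}$, $v\in\mathcal N$, $2\le k\le n$, and
\begin{equation}\label{trip}
\sum_{S\ni v,\ |S|=k}w_S(Q)\ge12^{-k}.
\end{equation}
The number of triples is at most $n^2(3n^2+2)^{n^2}<e^{n^4}$.

\begin{lemma}\label{round}
For every $P\in\mathcal P$ there is a triple $(Q,v,k)$ with $Q\le P$.
\end{lemma}

\begin{proof}
Take $v,k$ from Lemma \ref{circ} and round the entries of $P$ down. The circuits of length $k$ through $v$ that use an entry rounded to zero had total weight at most $n^n2^{-3n^2}\le\frac12 4^{-k}$. Each of the others loses at most a factor $2^k$. Finally, $\frac128^{-k}\ge12^{-k}$.
\end{proof}

A circulation is a nonnegative matrix whose $i$-th row sum equals its $i$-th column sum for all $i$. The following estimate comes from the easy half of the entropic formula for the spectral radius, see \cite{FG}.

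\begin{lemma}\label{flow}
Let $P=[p_{i,j}]\in\mathcal P$ have stationary distribution $\pi$, and put $\mu_{i,j}=\pi_ip_{i,j}$. Let $\mu'\ne0$ be a circulation that vanishes wherever $\mu$ does. Let $\pi'$ be its vector of row sums, $M=\sum_i\pi_i'$ and $\nu=\pi'/M$. Then
\[
M\log\tau_\nu(P)\ge-\chi,\qquad\hbox{where }\ \chi=\sum_{\mu_{i,j}>0}\frac{(\mu'_{i,j}-\mu_{i,j})^2}{\mu_{i,j}} .
\]
\end{lemma}

\begin{proof}
Let $\xi>0$ be the Perron vector of the irreducible block of $\Delta(y)^{-1}P$. If $\pi_i'>0$, concavity of the logarithm gives
\[
\log\rho_y(P)+y_i+\log\xi_i=\log\sum_jp_{i,j}\xi_j\ge\sum_{j:\,\mu'_{i,j}>0}\frac{\mu'_{i,j}}{\pi'_i}\log\frac{\pi_i'p_{i,j}\xi_j}{\mu'_{i,j}} .
\]
Multiply by $\pi_i'$ and add. The terms with $\xi$ cancel, so
\[
M(\log\rho_y(P)+\nu\cdot y)\ge\sum\pi_i'\log\frac{\pi_i'}{\pi_i}-\sum\mu'_{i,j}\log\frac{\mu'_{i,j}}{\mu_{i,j}} .
\]
Since $1-1/t\le\log t\le t-1$, the first sum is at least $M-1$ and the second is at most $\chi+M-1$.
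\end{proof}

\begin{lemma}[Ray-Chaudhuri and Wilson \cite{RW}]\label{rw}
Let $0\le s\le p\le M/2$. A family of $p$-subsets of an $M$-set, in which the intersections of distinct members have at most $s$ different sizes, has at most $\binom Ms$ members.
\end{lemma}

\section{Complete $G$-function pairs}

We first reduce the construction of complete pairs to a covering problem. Fix $K\ge1$.

\begin{definition}
A score is a function $\Phi:\R^n\to(0,\infty)$ that is nondecreasing in every variable and for which $t\mapsto\Phi(x+t\one)$ is strictly increasing and unbounded for every $x$. It detects $(x,P)\in\R^n\times\mathcal P$ if
\[
\Phi(x+y)\ge\Phi(x)\qquad\hbox{whenever }\rho_y(P)<1/K .
\]
\end{definition}

\begin{theorem}\label{real}
If every $(x,P)\in\R^n\times\mathcal P$ is detected by one of the scores $\Phi_1,\ldots,\Phi_m$, then $m(n,K)\le m$. In particular, $m(n,K)\le|\mathcal V|$ for every $K$-net $\mathcal V$.
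\end{theorem}

\begin{proof}
Define a monotonic map $\Psi:\R^n_+\to\R^m_+$ by $\Psi_j(d)=\Phi_j(\log d_1,\ldots,\log d_n)$ if $d>0$, and $\Psi(d)=0$ otherwise. For $B\in\mathcal B$ put
\[
\kappa_j(B)=\inf\{\Phi_j(x):\rho_x(B)<1/K\}.
\]
The infimum is over a nonempty open set, so it is finite and not attained. Let $d=|D(A)|\one$ and $B=|A-D(A)|$. It follows that $A_K\in GDD$ implies $\Psi(d)>\kappa(B)$.

Next we show that $\Psi(d)>\kappa(B)$ fails if $A\notin GDD$. This is clear if $d$ has a zero entry. Otherwise put $x_i=\log d_i$, so that $\rho_x(B)\ge1$. Lemma \ref{block} gives $P\in\mathcal P$ with $\rho_y(P)\le\rho_{x+y}(B)$ for all $y$. If $\Phi_j$ detects $(x,P)$, then $\Phi_j(x)\le\kappa_j(B)$.

It remains to write $\Psi(d)>\kappa(B)$ in the form (\ref{crit}). There is a surjection $\gamma:[1,\infty)\to\R^m_+$ with $\gamma(t)\le\Psi(t\one)$. Indeed, for $q=1,2,\ldots$ choose disjoint unit intervals on which $\Psi(t\one)\ge q\one$, map the $q$-th onto $[0,q]^m$, and put $\gamma=0$ elsewhere. The points
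\[
z_t=(t\one,\ [1/t,0,\ldots,0]^T)\in\R_+^n\times\R^n_+,\qquad t\ge1,
\]
are pairwise incomparable. Define, entrywise and with $\sup\emptyset=0$,
\[
F(u,v)=\max\Big\{\Psi(\min(u,v)),\ \sup\{\gamma(t):z_t\le(u,v)\}\Big\}.
\]
The supremum is at most $\Psi(u)$. So $F$ is finite and monotonic, $F(d,d)=\Psi(d)$, and $F(z_t)=\gamma(t)$. Choose $t(B)$ with $\gamma(t(B))=\kappa(B)$ and put $(g(A),h(A))=z_{t(B)}$. This is a $K$-complete pair.

For a $K$-net, use the scores $e^{\nu\cdot x}$, $\nu\in\mathcal V$, and Lemma \ref{tau}(i).
\end{proof}

Making one function of a pair large and the other small is the device used in \cite[Theorem 3.4]{So} to show that a pair need not consist of $G$-functions.

We turn to lower bounds. A {\it witness} is a couple $(x,B)\in\R^n\times\mathcal B$ with $\rho_x(B)=1$. The matrix $\Delta(x)-B$ is then singular, so it violates one of the $m$ inequalities (\ref{crit}). Two witnesses $(x,B)$ and $(x',B')$ {\it conflict} if
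\[
\rho_{x'}(B)<1/K\qquad\hbox{and}\qquad\rho_x(B')<1/K .
\]
The next lemma is the standard obstruction in the theory of biorder dimension \cite{DDF}.

\begin{lemma}\label{conf}
For a $K$-complete pair, two conflicting witnesses cannot violate the same inequality.
\end{lemma}

\begin{proof}
Write the inequality as $\Phi(x)>\kappa(B)$. If both violate it, completeness gives $\Phi(x)\le\kappa(B)<\Phi(x')\le\kappa(B')<\Phi(x)$.
\end{proof}

\begin{theorem}\label{low1}
$m(n,K)\ge N_n$ for every $K\ge1$.
\end{theorem}

\begin{proof}
Fix any $\beta\in[0,1]$; its value will matter in the next proof. Let $\alpha_S$ be the first coordinate of $U_S$. For $T\in\mathcal S$ define $u^T\in\R^n$ by
\[
u^T_i=\begin{cases}|T|-n-1, & 1\notin T,\\ \alpha_T^2-\beta^2-2(\alpha_T-\beta)\delta_{i,1}, & 1\in T.\end{cases}
\]
Then
\begin{equation}\label{par}
U_S\cdot u^T=(\alpha_S-\alpha_T)^2-(\alpha_S-\beta)^2\qquad\hbox{if }1\in T .
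\end{equation}
We claim that $U_S\cdot u^T>U_S\cdot u^S$ whenever $S\subsetneq T$. If $1\notin T$, this says $|T|>|S|$. If $1\in S$, it follows from (\ref{par}) and $\alpha_S\ne\alpha_T$. If $1\in T\setminus S$, the left side is at least $-1$ and the right side is at most $-2$.

Put $x^S_i=Lu^S_i$ for $i\in S$ and $x^S_i=H$ for $i\notin S$. Let $B_S$ be $\Delta(x^S)$ times the adjacency matrix of one circuit with vertex set $S$. Then
\begin{equation}\label{cyc}
\rho_x(B_S)=\exp\big(U_S\cdot(x^S-x)\big),
\end{equation}
so $(x^S,B_S)$ is a witness. Choose $L$ large, and then $H$ much larger. Then $\rho_{x^T}(B_S)<1/K$ for all $S\ne T$, by the claim if $S\subset T$ and by the size of $H$ otherwise. So these $N_n$ witnesses conflict pairwise.
\end{proof}

\begin{corollary}
If $n\ge5$, no $G$-function pair with $m\le n(n-1)$ is $K$-complete for any $K$. This applies to all pairs induced by the thirteen families in {\rm\cite[Definition 3.3]{So}}.
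\end{corollary}

\begin{theorem}\label{low2}
There is an absolute constant $c_0>0$ such that
\[
m(n,K)\ge N_n+e^{n/(40K)}\qquad\hbox{for }\ 2\le K\le c_0n/\log^2n .
\]
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log K\rceil$, $t=\lfloor(n-1)/(4\ell)\rfloor$ and $p=\ell t$. If $c_0$ is small, then $n$ is large, $\ell\le\log n$ and $p\ge n/8$. Use the witnesses $(x^S,B_S)$ above with $\beta=1/(\ell+1)$, again with $L$ large and $H$ much larger. Discard those with $1\in S$ and $|S|=\ell+1$. At least $N_n-n^\ell$ remain.

Fix disjoint sets $W_1,\ldots,W_\ell\subset\mathcal N\setminus\{1\}$ of size $4t$. Consider all sets $V=V_1\cup\cdots\cup V_\ell$ with $V_j\subset W_j$ and $|V_j|=t$. Let $P_V\in\mathcal P$ be the chain that moves along
\[
\{1\}\to V_1\to\cdots\to V_\ell\to\{1\},
\]
choosing the next vertex uniformly. All its circuits pass through $1$ and have length $\ell+1$. Therefore
\begin{equation}\label{lay}
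\rho_x(P_V)^{\ell+1}=e^{-x_1}\prod_{j=1}^\ell\frac1t\sum_{i\in V_j}e^{-x_i}=t^{-\ell}\sum_Te^{-(\ell+1)U_T\cdot x},
\end{equation}
where $T$ runs over the transversals, the sets formed by $1$ and one vertex of each $V_j$. Let $x^V$ be $0$ on $V\cup\{1\}$ and $H$ elsewhere. Then $(x^V,P_V)$ is a witness.

This witness conflicts with every remaining $(x^S,B_S)$. Indeed, $U_S\cdot u^S<0$ and $x^V\ge0$, so (\ref{cyc}) gives $\rho_{x^V}(B_S)<1/K$. For a transversal $T$, either $T\not\subset S$, or $T\subsetneq S$ and $U_T\cdot u^S=(\beta-\alpha_S)^2>0$ by (\ref{par}). In both cases $U_T\cdot x^S>\log K$, so (\ref{lay}) gives $\rho_{x^S}(P_V)<1/K$.

For two of our sets $V,V'$, as $H\to\infty$,
\[
\rho_{x^{V'}}(P_V)^{\ell+1}\to\prod_{j=1}^\ell\frac{|V_j\cap V_j'|}t\le\left(\frac{|V\cap V'|}p\right)^\ell .
\]
Since $(eK)^{-\ell}\le K^{-\ell-1}$, their witnesses conflict if $|V\cap V'|<p/(eK)$. So the sets $V$ whose witnesses violate one given inequality meet pairwise in at least $r=\lceil p/(eK)\rceil$ points. By Lemma \ref{rw} there are at most $\binom{4p}{p-r}\le3^{-r}\binom{4p}p$ of them.

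The total number of sets $V$ is $\binom{4t}t^\ell\ge n^{-\ell}\binom{4p}p$. This holds because $\binom{4t}t(\frac14)^t(\frac34)^{3t}$ is the largest of $4t+1\le n$ binomial probabilities, while $\binom{4p}p(\frac14)^p(\frac34)^{3p}\le1$. Hence
\[
m(n,K)\ge N_n-n^\ell+3^rn^{-\ell}.
\]
Here $3^r\ge e^{n/(20K)}$ and $n^\ell\le e^{\log^2n}\le e^{c_0n/K}$. The theorem follows for small $c_0$.
\end{proof}

In the rest of the paper $\varphi(t)=1/(1+e^{-t})$.

\begin{theorem}\label{low3}
If $n\ge3$ and $\varepsilon>0$, then $m(n,1+\varepsilon)\ge(10^6\varepsilon)^{-(n-1)/2}$. In particular $m(n,1)=\infty$.
\end{theorem}

\begin{proof}
Let $K=1+\varepsilon$. Let $\pi$ be a probability vector with $0.9\le n\pi_i\le1.1$, and write $\pi_i=\varphi(\lambda_i)$. Put $x^\pi=-\lambda/2$, and let $B^\pi\in\mathcal B$ have off-diagonal entries $u_iu_j$, where $u_i=e^{\lambda_i/4}$. The eigenvalue equation shows that $\rho=\rho_x(B^\pi)$ is the positive root of $\sum_iu_i^2/(u_i^2+\rho e^{x_i})=1$. For $x=x^{\pi'}$ this equation is
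\[
\sum_i\varphi\left(\frac{\lambda_i+\lambda_i'}2-\log\rho\right)=1 .
\]
So $(x^\pi,B^\pi)$ is a witness. Since $\varphi(t+\log K)\le K\varphi(t)$, the witnesses of $\pi$ and $\pi'$ conflict if $K\sum_i\varphi((\lambda_i+\lambda'_i)/2)<1$.

As $n\ge3$, on the relevant interval we have $\varphi''=\varphi(1-\varphi)(1-2\varphi)\ge0.15/n$ and $\varphi'\le1.1/n$. Thus
\[
\sum_i\varphi\left(\frac{\lambda_i+\lambda_i'}2\right)\le1-\frac{0.15}{8n}\|\lambda-\lambda'\|_2^2\le1-\frac n{100}\|\pi-\pi'\|_2^2 .
\]
Use the coordinates $\xi_i=n\pi_i-1$, $i<n$. There is a conflict whenever $\|\xi-\xi'\|_2\ge10\sqrt{\varepsilon n}$.

The admissible $\xi$ fill a set of volume at least $10^{-(n-1)}$ in $\R^{n-1}$. To see this, choose the coordinates successively in $[-0.1,0.1]$, keeping the partial sums in that interval. A ball of radius $10\sqrt{\varepsilon n}$ in $\R^{n-1}$ has volume at most $(100\sqrt\varepsilon)^{n-1}$. So a maximal separated set gives at least $(1000\sqrt\varepsilon)^{-(n-1)}$ pairwise conflicting witnesses.
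\end{proof}

\section{Some criteria for generalized diagonally dominant matrices}

By Theorem \ref{real}, every $K$-net gives a $K$-complete criterion. We construct four nets, and then one criterion of a different form.

\begin{theorem}\label{up0}
The set $\{U_S:S\in\mathcal S\}$ is a $K$-net for $K=\min\{n-1,\,8n/\log n\}$.
\end{theorem}

\begin{proof}
Let $P\in\mathcal P$. Following a largest entry in each row of its stochastic block leads to a circuit whose entries are all at least $1/(n-1)$. By Lemma \ref{tau}(ii) this settles $K=n-1$.

Since $k^{1/k}\le2$ and $kn^{1/k}\ge e\log n$, we have
\begin{equation}\label{bin}
\binom{n-1}{k-1}\le\frac kn\left(\frac{en}k\right)^k\le\left(\frac{2n}{\log n}\right)^k .
\end{equation}
By Lemma \ref{circ}, some $S$ therefore has $w_S(P)^{1/|S|}\ge(\log n)/(8n)$.
\end{proof}

These exponents are the ones in Brualdi's theorem \cite{Bru}. For them the order $n/\log n$ is optimal. Take $P_V$ as in (\ref{lay}), with $n$ large and $\ell=\lceil\log n\rceil$. If $S$ is not a transversal, then $U_S$ is not in the span of the vectors $U_T$, so $\tau_{U_S}(P_V)=0$. If $S$ is a transversal, taking $y=0$ on $S$ and $y\to\infty$ off $S$ gives $\tau_{U_S}(P_V)\le t^{-\ell/(\ell+1)}\le C(\log n)/n$.

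\begin{theorem}\label{up1}
For every integer $q\ge2$ there is a $K_q$-net with at most $(e(2q+1))^n$ elements, where $K_q=\frac q{q-1}(e(2q+1))^{1/q}$. In particular, taking $q=10$, there is a $2$-net with at most $58^n$ elements.
\end{theorem}

\begin{proof}
Put $L=qn$. There are $M=\binom{2L+n}n\le(e(2q+1))^n$ nonnegative integer vectors with sum at most $2L$. Let $\mathcal V$ consist of the nonzero ones, normalized to have sum $1$.

Given $P\in\mathcal P$, choose a vertex $v$ of stationary probability at least $1/n$. Its mean return time is at most $n$, so an excursion from $v$ is longer than $L$ with probability at most $1/q$. Run the chain from $v$ until the first time $N\ge L$ at which it is at $v$. With probability at least $(1-1/q)^L$, the first $L$ excursions all have length at most $L$, and then $N\le2L$. So some vector of departure counts, with sum $N\in[L,2L]$, has probability $w\ge(1-1/q)^L/M$. By Lemma \ref{tau}(ii), its normalization $\nu$ satisfies $\tau_\nu(P)\ge w^{1/N}\ge w^{1/L}\ge1/K_q$.
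\end{proof}

\begin{theorem}\label{up2}
For $0<\varepsilon\le1$ there is a $(1+\varepsilon)$-net with at most $C_n\varepsilon^{-(n-1)/2}$ elements.
\end{theorem}

\begin{proof}
Let $q$ be an integer with $q^2\ge n2^{n+1}$, and put $\delta=1/q$. Given $P\in\mathcal P$, decompose the circulation $\mu$ of Lemma \ref{flow} into circuits. This gives $\mu=\sum_S\theta_S\Pi_S$, where $0\le\theta_S\le1$ and $\Pi_S$ is a convex combination of adjacency matrices of circuits with vertex set $S$.

Suppose that $\theta'_S\ge0$ vanishes whenever $\theta_S$ does. Then $\mu'=\sum_S\theta_S'\Pi_S$ is a circulation with $\pi'=\sum_S\theta'_S\one_S$, and the Cauchy--Schwarz inequality in each entry gives
\begin{equation}\label{chi}
\chi\le\sum_{\theta_S>0}|S|\,(\theta_S'-\theta_S)^2/\theta_S .
\end{equation}

Call $S$ heavy if $\theta_S\ge\delta^2$. The vector $\pi^*=\sum_{S\ \mathrm{heavy}}\theta_S\one_S$ has sum at least $1/2$. Scan the heavy sets in order of decreasing $\theta_S$. Keep a set if its indicator is linearly independent of those already kept. If $S_1,\ldots,S_r$ are kept, then
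\[
\pi^*=\sum_{j=1}^ra_j\one_{S_j},\qquad|a_j|\le C_n\theta_{S_j}.
\]
Indeed, $\one_{S_j}$ occurs only in the expansions of heavy sets with $\theta_S\le\theta_{S_j}$, and all coefficients are bounded in terms of $n$.

Put $a=\max_j|a_j|$, so that $0<a\le C_n$. Round each $a_j$ up to the nearest number $a_j'$ of the form $\pm a(i\delta)^2$, $i=0,\ldots,q$. Then
\[
0\le a_j'-a_j\le2\delta\sqrt{a|a_j|}+a\delta^2\le C_n\delta\sqrt{\theta_{S_j}} .
\]
Set $\theta'_{S_j}=\theta_{S_j}+a_j'-a_j$, keep $\theta'_S=\theta_S$ for the other heavy sets, and set $\theta'_S=0$ for all remaining sets. Then $\pi'=\sum_ja_j'\one_{S_j}$ has sum at least $1/2$, and $\chi\le C_n\delta^2$ by (\ref{chi}). Lemma \ref{flow} gives $\tau_\nu(P)\ge\exp(-C_n/q^2)$.

The vector $\nu$ is determined by $S_1,\ldots,S_r$ and the $r\le n$ numbers $a'_j/a$, one of which is $\pm1$. So at most $C_nq^{n-1}$ vectors $\nu$ arise as $P$ varies. Take $q=\lceil C_n\varepsilon^{-1/2}\rceil$ with $C_n$ large enough.
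\end{proof}

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes \cite{Du}. Here one set of directions has to serve a whole family of unbounded convex sets.

For large $K$ we choose the exponents at random.

\begin{lemma}\label{rand}
For each integer $s$ with $1\le s\le n-1$ there is a random probability vector $\nu^{(s)}$ with the following property. Let $Q\in\mathcal B$ and $2\le k\le s+1$. Let $\mathcal T$ be a family of $k$-sets containing a common vertex $v$, such that $w_S(Q)\le a$ for $S\in\mathcal T$ and $\sum_{S\in\mathcal T}w_S(Q)\ge24^{-k}$. Then
\[
\Pr\left[\tau_{\nu^{(s)}}(Q)\ge\frac1{200}\Big(\frac sn\Big)^{1-1/k}\right]\ge\left[2n\,58^{s+1}\,24^k\,a\binom{n-1}{k-1}\right]^{-1}.
\]
\end{lemma}

\begin{proof}
Choose a vertex $v'$ uniformly, and then a uniform $(s+1)$-set $R$ containing $v'$. Let $\nu^{(s)}$ be a uniform element of the $2$-net of Theorem \ref{up1} on the index set $R$, extended by zeros.

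Condition on $v'=v$, which has probability $1/n$. Let $Z$ be the sum of $w_S(Q)$ over the sets $S\in\mathcal T$ contained in $R$. Then
\[
\mathbb EZ\ge24^{-k}\binom s{k-1}\Big/\binom{n-1}{k-1}\ge24^{-k}\Big(\frac s{en}\Big)^{k-1},\qquad Z\le a\binom s{k-1}.
\]
So the event $Z\ge\frac12\mathbb EZ$ has probability at least
\[
\frac{\mathbb EZ}{2\max Z}\ge\left[2\cdot24^ka\binom{n-1}{k-1}\right]^{-1}.
\]
On this event the principal submatrix of $Q$ on $R$ has spectral radius at least $Z^{1/k}\ge\frac1{100}(s/n)^{1-1/k}$. By (\ref{net}), one of the at most $58^{s+1}$ elements of the net then gives the required bound.
\end{proof}

\begin{theorem}\label{up3}
If $400\le K\le n/\log n$, there is a $K$-net with at most $N_n+e^{Cn/K}$ elements.
\end{theorem}

\begin{proof}
By Lemma \ref{round}, it suffices to have $\max_{\nu\in\mathcal V}\tau_\nu(Q)\ge1/K$ for every triple $(Q,v,k)$. Put all vectors $U_S$ in $\mathcal V$. This serves the triples in which some $k$-set has $w_S(Q)\ge K^{-k}$.

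Let $s=\lceil200n/K\rceil\le n-1$. For any other triple, (\ref{trip}) gives $12^{-k}\le(en/(kK))^k$, so $k\le s$. Apply Lemma \ref{rand} to all $k$-sets containing $v$, with $a=K^{-k}$. We have
\[
\frac1{200}\Big(\frac sn\Big)^{1-1/k}\ge\frac1K,\qquad24^ka\binom{n-1}{k-1}\le\frac{(24n/K)^k}{k!}\le e^{24n/K},
\]
and $n\le e^{n/K}$. So $\nu^{(s)}$ serves the triple with probability at least $p=e^{-Cn/K}$. Add $\lceil n^4/p\rceil$ independent copies of $\nu^{(s)}$ to $\mathcal V$. Each triple is missed with probability at most $e^{-n^4}$, and there are fewer than $e^{n^4}$ triples.
\end{proof}

A trade-off of the form $e^{\Theta(n/K)}$ also occurs for linear relaxations of the clique problem \cite{BM}.

The remark after Theorem \ref{up0} shows that the scores $e^{U_S\cdot x}$ stop at $K\asymp n/\log n$. To go further with $N_n$ inequalities, we round $U_S\cdot x$ coarsely and break ties by a random linear form. Each inequality then does two jobs.

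\begin{theorem}\label{up4}
If $n$ is sufficiently large and $K=8000\,n/\log^2n$, then $m(n,K)\le N_n$.
\end{theorem}

\begin{proof}
Put $b=\lfloor(\log n)/100\rfloor$ and $s_k=\min\{n-1,\lfloor k(\log n)/20\rfloor\}$. Note that $k\le s_k+1$ for $2\le k\le n$. For each $S\in\mathcal S$ choose $\theta_S$ uniformly in $[0,b)$, and choose $\nu_S$ distributed as $\nu^{(s_{|S|})}$. All choices are independent. Define the scores
\[
\Phi_S(x)=\exp\left(\left\lfloor\frac{U_S\cdot x+\theta_S}b\right\rfloor+\varphi(\nu_S\cdot x)\right).
\]

Let $x^0$ be the entrywise integer part of $x$. Call $S$ {\it aligned} if the residue of $U_S\cdot x^0+\theta_S$ modulo $b$ lies in $[b-2,b-1)$. This has probability $1/b$ and depends on $x$ only through $x^0$ modulo $|S|b$. It implies that the residue of $U_S\cdot x+\theta_S$ lies in $[b-2,b)$.

Given $(x,P)$, take a triple $(Q,v,k)$ with $Q\le P$. From now on $S$ denotes a $k$-set containing $v$, and $\omega_S=Kw_S(Q)^{1/k}$. By Lemma \ref{tau}, $\rho_y(P)<1/K$ implies $U_S\cdot y>\log\omega_S$. Hence $\Phi_S$ detects $(x,P)$ in each of the following cases:
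\begin{itemize}
\item[\rm(a)] $\omega_S\ge e^b$;
\item[\rm(b)] $\omega_S\ge e^2$ and $S$ is aligned;
\item[\rm(c)] $\omega_S\ge e^{2-b}$, $S$ is aligned, and $\tau_{\nu_S}(Q)\ge1/K$.
\end{itemize}
In cases (a) and (b) the integer part increases from $x$ to $x+y$, which suffices because $0<\varphi<1$. In case (c) it does not decrease, and $\nu_S\cdot y>0$.

Fix the triple and the class of $x^0$ modulo $kb$. We bound the probability that no $S$ satisfies (a), (b) or (c). We may assume that no $S$ satisfies (a), so that
\[
w_S(Q)\le(e^b/K)^k\le n^{-0.98k}.
\]
The sets with $\omega_S<e^{2-b}$ have total weight at most $(ne^{2-b}/K)^k\le24^{-k}$. By (\ref{trip}), one of the families
\[
\mathcal T_1=\{S:\omega_S\ge e^2\},\qquad\mathcal T_2=\{S:e^{2-b}\le\omega_S<e^2\}
\]
has total weight at least $24^{-k}$. That family has at least $n^{0.97k}$ members. It also has at most $n^{k-1}$ members, so $k\ge34$.

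If the family is $\mathcal T_1$, each member satisfies (b) with probability $1/b\ge n^{-k/2}$.

If it is $\mathcal T_2$, apply Lemma \ref{rand} to $\mathcal T_2$ with $s=s_k$ and $a=(e^2/K)^k$. We first check that $(s/n)^{1-1/k}\ge200/K$. This is clear if $s\ge\sqrt n$. Otherwise $s\ge k(\log n)/40$, and $kn^{1/(2k)}\ge\log n$ gives
\[
\Big(\frac sn\Big)^{1-1/k}\ge\frac{k\log n}{40n}\,n^{1/(2k)}\ge\frac{\log^2n}{40n}=\frac{200}K .
\]
Next, $58^s\le n^{0.21k}$, and (\ref{bin}) gives $24^ka\binom{n-1}{k-1}\le(\log n)^k\le n^{0.1k}$. So each member of $\mathcal T_2$ satisfies (c) with probability at least $(116\,b\,n^{1+0.31k})^{-1}\ge n^{-k/2}$.

These events are independent for different $S$. In both cases the failure probability is therefore at most $\exp(-n^{0.47k})\le\exp(-n^{15})$. There are at most $e^{n^4}(nb)^n$ choices of a triple and a class. So for some outcome every $(x,P)$ is detected, and Theorem \ref{real} applies.
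\end{proof}

We can now collect the bounds.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$.
\begin{itemize}
\item[\rm(i)] $m(n,K)\ge2^n-n-1$ for all $K\ge1$. Equality holds if $K\ge Cn/\log^2n$, and also if $K\ge n-1$.
\item[\rm(ii)] If $1<K\le cn/\log^2n$, then
\[
\left(\frac K{K-1}\right)^{cn}\le m(n,K)-(2^n-n-1)\le\left(\frac K{K-1}\right)^{Cn}.
\]
\item[\rm(iii)] $m(n,1)=\infty$, and for $0<\varepsilon\le1$,
\[
c_n\varepsilon^{-(n-1)/2}\le m(n,1+\varepsilon)\le C_n\varepsilon^{-(n-1)/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{low1}, \ref{up0} and \ref{up4}. For the finitely many $n$ not covered by Theorem \ref{up4}, enlarge $C$ so that $Cn/\log^2n\ge n-1$. Part (iii) follows from Theorems \ref{low3} and \ref{up2}.

For the upper bound in (ii) with $K\ge400$, use Theorem \ref{up3} and $e^{1/K}\le K/(K-1)$. For $K<400$, note that $\log K_q\le C/\sqrt q$ and $\log K\ge(K-1)/K$. So Theorem \ref{up1} applies with some $q\le C(K/(K-1))^2$. This suffices because $K/(K-1)\ge400/399$.

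For the lower bound take $c\le c_0/2$. If $K\ge2$, use Theorem \ref{low2} and $K/(K-1)\le e^{2/K}$. If $K=1+\varepsilon$ with $\varepsilon$ at most a small absolute constant $\varepsilon_0$, Theorem \ref{low3} gives
\[
m(n,K)\ge(10^6\varepsilon)^{-n/3}\ge2^n+(2/\varepsilon)^{n/4}.
\]
If $1+\varepsilon_0<K<2$, then $K/(K-1)$ is bounded and $2\le c_0n/\log^2n$. Hence $m(n,K)\ge m(n,2)\ge N_n+e^{n/80}$ by Theorem \ref{low2}.
\end{proof}

The assumption $n\ge3$ is needed, since $m(2,1)=1$ by the Ostrowski--Brauer theorem.

\section{Matrix eigenvalue inclusion regions}

The minimal Ger\v{s}gorin set \cite{V65} is the intersection of the Ger\v{s}gorin sets of $X^{-1}AX$ over all positive diagonal $X$. Equivalently,
\[
\GR(A)=\{z\in\mathbb C:zI-A\notin GDD\}.
\]
As in \cite[Section 5]{So}, let $\Gamma(A,F,g,h)$ be the set of $z$ for which $zI-A$ violates (\ref{crit}). It is a union of $m$ sets, one for each component of $F$.

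\begin{theorem}
A $G$-function pair is $K$-complete if and only if
\begin{equation}\label{sand}
\GR(A)\subseteq\Gamma(A,F,g,h)\subseteq\GR(A_K)\qquad\hbox{for all }A\in\mathbb C^{n\times n}.
\end{equation}
Thus $m(n,K)$ is the least number of sets with which (\ref{sand}) can be achieved. For $n\ge3$, no pair has $\Gamma(A,F,g,h)=\GR(A)$ for all $A$.
\end{theorem}

\begin{proof}
For every $G$-function pair, (\ref{crit}) implies $A\in GDD$ \cite[Theorem 3.1]{So}. This is the first inclusion. Since $(zI-A)_K=zI-A_K$, the second inclusion restates $K$-completeness. The last assertion is Theorem \ref{low3}.
\end{proof}

For a net, the region can be taken to be a union of lemniscate sets whose exponents do not depend on the matrix. We use the convention $0^0=1$.

\begin{theorem}
Let $\mathcal V$ be a $K$-net, $A\in\mathbb C^{n\times n}$ and $B=|A-D(A)|$. Then the spectrum $\sigma(A)$ satisfies
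\[
\sigma(A)\subseteq\GR(A)\subseteq\bigcup_{\nu\in\mathcal V}\Big\{z:\prod_{i=1}^n|z-a_{i,i}|^{\nu_i}\le K\tau_\nu(B)\Big\}\subseteq\GR(A_K).
\]
\end{theorem}

\begin{proof}
If $z$ is not a diagonal entry, put $x_i=\log|z-a_{i,i}|$. Applying (\ref{net}) to $\Delta(x)^{-1}B$ gives
\[
\rho_x(B)/K\le\max_{\nu\in\mathcal V}e^{-\nu\cdot x}\tau_\nu(B)\le\rho_x(B),
\]
which proves the inclusions at $z$. Each point $a_{i,i}$ lies in $\GR(A_K)$. It also lies in the union, because $U_{\{i,j\}}\in\mathcal V$ for $j\ne i$. Indeed, for the adjacency matrix $P$ of the circuit on $\{i,j\}$ we have $\tau_\nu(P)=0$ unless $\nu=U_{\{i,j\}}$.
\end{proof}

For fixed $n\ge3$, therefore, $O(\varepsilon^{-(n-1)/2})$ lemniscate sets approximate every minimal Ger\v{s}gorin set within the factor $1+\varepsilon$. No choice of $F$ improves this order.

\section{Conclusion}

For $n\ge3$ we have found the number of inequalities that a single $G$-function pair needs in order to lose only a bounded factor, namely $2^n-n-1$. The best factor attainable with that number has order $n/\log^2n$. For $1<K\le cn/\log^2n$, we have determined the number of extra inequalities up to a constant in the exponent.

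The lower bounds cover every criterion of the form (\ref{crit}), with no regularity assumption on $F$, $g$ or $h$. They do not cover tests that mix diagonal and off-diagonal entries, or tests that choose the pair after seeing the diagonal.

The upper bounds count inequalities and say nothing about computing time. Theorems \ref{up3} and \ref{up4} are probabilistic, and the function $F$ of Theorem \ref{real} is in general discontinuous, as the definition in \cite{So} permits. The best constants in Theorem \ref{main} remain open.

\end{document}
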